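# STABILITY OF ON-LINE BLIND SEPARATION OF MANY SOURCES: A SHARP LOCAL CRITERION

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability criterion of Amari, Chen and Cichocki for natural gradient source separation concerns the averaged learning equation with a fixed number of sources. We give a criterion for the on-line algorithm itself, uniformly in the number $m$ of sources. Stability is local, exponential and measured in the spectral norm. We assume independent samples, smooth activation functions of growth at most $|y|^p$ with $p\ge1$, and bounded source moments of some order above $4p$. Let $h$ count the channels whose source is not symmetric or whose activation function is not odd. As the learning rate $\eta$ tends to zero, the separating solution is uniformly stable if and only if the classical inequalities hold with a uniform margin and $\eta\,m(1+h)\to0$. For necessity we assume that the mean activations of these $h$ channels stay away from zero in mean square. No logarithmic factor is lost, and the radius of attraction does not depend on $m$. The exponent $4p$ cannot be lowered for tanh or for the power functions. A two-sample modification of the algorithm removes the factor $1+h$.

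**Key words:** Blind source separation, Natural gradient, Stochastic stability, Learning rate, Matrix martingales.

# 1 Introduction

In blind source separation, $m$ independent signals are to be restored from unknown linear mixtures. A standard on-line method is the natural gradient form of entropy maximization (Bell and Sejnowski, 1995; Amari et al., 1996; Cardoso and Laheld, 1996). Theorem 1 of Amari, Chen and Cichocki (1997) characterizes the linear stability of its averaged equation by three moment inequalities. Forré (2026) gives a recent treatment of the same mean dynamics. For fixed $m$, stochastic approximation theory (Benveniste et al., 1990) transfers such results to the actual algorithm as the learning rate $\eta$ tends to zero.

Two questions remain when $m$ is large: whether the region of attraction shrinks, and how small $\eta$ must be. Basalyga and Rattray (2003), Wang and Lu (2017) and Genç et al. (2026) study high-dimensional limits in which a fixed number of components is extracted from whitened data. Auddy and Yuan (2023) treat batch estimators. The closest on-line result we know is that of Li and Jordan (2021). They extract one component from whitened data by a projected cubic rule, for light-tailed sources of equal kurtosis. From a warm start they allow $\eta$ of order $1/m$ divided by logarithmic factors, and they also treat random starts.

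We answer both questions for the natural gradient rule, which learns all $m$ components together and uses no whitening. The sources and activation functions may differ between channels, subject to the moment and smoothness bounds of Section 2. If the classical inequalities hold with a uniform margin, the region of attraction contains a spectral-norm ball of radius independent of $m$. The critical order of $\eta$ is then exactly $1/m$ for symmetric sources and odd activation functions. It falls to $1/m^2$ when the activations have means bounded away from zero, an effect that the classical criterion does not detect. A modified rule restores the order $1/m$.

All the results are local. The underlying likelihood can have spurious maxima (Ge and Ma, 2010).

We write $|v|$ for the Euclidean norm, $|v|_r$ for the $\ell_r$ norm, and $\|Z\|$, $\|Z\|_F$ for the spectral and Frobenius norms. For a random variable, $\|\xi\|_r=(E|\xi|^r)^{1/r}$. Matrix $O(\cdot)$ terms refer to the spectral norm. The symbols $E_t$ and $P_t$ denote conditioning on everything before step $t$.

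# 2 Problem Formulation

We observe $x(t)=As(t)$ for $t=0,1,\dots$, where $A$ is a nonsingular $m\times m$ matrix and $m\ge2$. The $s(t)$ are independent copies of a vector $s$ with independent zero-mean components. With $y(t)=W(t)x(t)$ and $\varphi(y)=(\varphi_i(y_i))_i$, the algorithm is

$$W(t+1)=W(t)+\eta\,[I-\varphi(y(t))y(t)^T]\,W(t).\tag{2.1}$$

We fix a separating equilibrium, and order and scale the sources so that it is $W=A^{-1}$. Thus $E[s_i\varphi_i(s_i)]=1$. Put $C=WA$ and $U=C-I$. Then $y=Cs$, and (2.1) becomes

$$U_{t+1}=U_t+\eta\,[C_t-\varphi(y(t))\,b_t^T],\qquad b_t=C_t^TC_t\,s(t).\tag{2.2}$$

**Standing assumption.** For some $p\ge1$, $q>4p$ and $L\ge1$, and all $i,x,z$,

$$\begin{gathered}E|s_i|^q\le L,\qquad |\varphi_i(0)|\le L,\qquad |\varphi_i'(x)|\le L(1+|x|)^{p-1},\\ |\varphi_i'(x)-\varphi_i'(z)|\le L(1+|x|+|z|)^{p-1}|x-z|.\end{gathered}\tag{2.3}$$

As in Amari et al. (1997), let $\sigma_i^2=E[s_i^2]$, $k_i=E[\varphi_i'(s_i)]$ and $m_i=E[s_i^2\varphi_i'(s_i)]$. Their criterion is $\gamma>0$, where

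$$\gamma=\min_{i\ne j}\ \min\{\,m_i+1,\ \ k_i,\ \ \sigma_i^2\sigma_j^2k_ik_j-1\,\}.$$

Call channel $i$ *symmetric* if $s_i$ has a symmetric law and $\varphi_i$ is odd. Let $J$ be the set of the other channels, and put

$$h=|J|,\qquad \Gamma=m(1+h),\qquad \beta=\min\Big\{\frac1{8(p+1)},\ \frac{q/(2p)-2}{q+1}\Big\}>0.$$

For the lower bounds only, we require the asymmetry to be visible in the mean activations:

$$\sum_i\big(E\varphi_i(s_i)\big)^2\ge h/L.\tag{2.4}$$

This is automatic when $h=0$.

The positive constants $K$ and $c$ may change from line to line. They depend only on $p,q,L$, and on $\gamma_0$ when a margin $\gamma_0$ is assumed. **They never depend on $m$ or $A$.** The normalization and the Cauchy–Schwarz inequality give

$$c\le\sigma_i\le K,\qquad c\le\|\varphi_i(s_i)\|_2\le K.\tag{2.5}$$

Hence $\|U\|$ is comparable to $\max_{|u|=1}\|u^T(y-s)\|_2$, the largest error in a normalized combination of the outputs.

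We use the following standard inequalities.

**(I1)** (Marcinkiewicz–Zygmund.) For independent centered $\xi_l$ and $r\ge2$, $\|\sum_l v_l\xi_l\|_r\le K_r|v|\max_l\|\xi_l\|_r$. With (2.3) and Hölder's inequality this gives, for $\|U\|\le1$,

$$\|y_i\|_q\le K,\qquad \|y_i-s_i\|_q\le K\|U\|,\qquad\|\varphi_i(y_i)-\varphi_i(s_i)\|_{q/p}\le K\|U\|.\tag{2.6}$$

**(I2)** (Schur test.) If $|z_{il}|\le g_{il}^2$ for all $i,l$, then $\|Z\|\le\|G\|^2$. Indeed, every absolute row and column sum of $Z$ is at most $\|G\|^2$.

**(I3)** (Taylor.) $|\varphi_i(x+z)-\varphi_i(x)-z\varphi_i'(x)|\le Kz^2(1+|x|+|z|)^{p-1}$.

**(I4)** (Boucheron et al., 2005, Theorem 2.) Let $Z$ be an integrable function of independent variables $\xi_l$. Let $Z^{(l)}$ be its value when $\xi_l$ is replaced by an independent copy, and let $V=\sum_lE[(Z-Z^{(l)})_+^2\mid\xi]$. Then $E(Z-EZ)_+^r\le K_rE[V^{r/2}]$ for $r\ge2$.

**(I5)** (Lieb and Thirring, 1976.) For positive definite $R,S$ and an integer $\nu\ge1$, $\operatorname{tr}(R^{1/2}SR^{1/2})^\nu\le\operatorname{tr}(R^\nu S^\nu)$.

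Finally, we write $y_i^l=y_i-c_{il}s_l$. This variable is independent of $s_l$.

# 3 The averaged equivariant learning equation

Let $D_k=\operatorname{diag}(k_i)$ and $D_\sigma=\operatorname{diag}(\sigma_i^2)$. The Hessian operator found by Amari et al. (1997) is

$$\mathcal QU=D_kUD_\sigma+U^T+\operatorname{diag}\big((m_i-k_i\sigma_i^2)u_{ii}\big).$$

It multiplies $u_{ii}$ by $m_i+1$ and acts on each pair $(u_{ij},u_{ji})$, $i\neq j$, by

$$Q_{ij}=\begin{bmatrix}k_i\sigma_j^2&1\\1&k_j\sigma_i^2\end{bmatrix}.\tag{3.1}$$

Clearly $\|\mathcal QU\|\le K\|U\|$. Positivity of the blocks gives decay in the Frobenius norm. We need both the decay and the linearization error in the spectral norm. Let $U^\circ$ be the off-diagonal part of $U$, so that $\|U^\circ\|\le2\|U\|$.

**Lemma 1.** For $\|U\|\le1$, we have $E[I-\varphi(y)y^T]=-\mathcal QU+O(\|U\|^2)$.

**Proof.** Let $B=E[\varphi(y)s^T]$ and $\kappa_i=E\varphi_i'(y_i)$. For $l\ne i$, expand $\varphi_i$ at $y_i^l$. By (I3), independence and (2.3),

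$$b_{il}=u_{il}\sigma_l^2E\varphi_i'(y_i^l)+O(u_{il}^2)=\kappa_iu_{il}\sigma_l^2+O(u_{il}^2).$$

By (I2), the matrix of remainders is $O(\|U\|^2)$. Also $|\kappa_i-k_i|\le K\|U\|$ by (2.3) and (2.6). Hence $B^\circ=D_kU^\circ D_\sigma+O(\|U\|^2)$.

Expanding at $s_i$ gives

$$b_{ii}=1+E[s_i\varphi_i'(s_i)(Us)_i]+O(\|U\|^2)=1+m_iu_{ii}+O(\|U\|^2).$$

So $B=I+\mathcal QU-U^T+O(\|U\|^2)$. The result follows from $E[\varphi(y)y^T]=B(I+U^T)$. ∎

**Lemma 2.** If $\gamma\ge\gamma_0>0$, then $\|e^{-\tau\mathcal Q}U\|\le Ke^{-c\tau}\|U\|$ for all $\tau\ge0$.

**Proof.** We use the Fourier representation of Schur multipliers (see Birman and Solomyak, 2003). Put $\theta_i=(k_i,\sigma_i^2)$. Then $Q_{ij}=Q(\theta_i,\theta_j)$ for a symmetric polynomial matrix $Q$ on $\mathbb R^4$.

For $i\ne j$, the block $Q_{ij}$ has positive bounded trace and determinant at least $\gamma_0$. So $(\theta_i,\theta_j)$ lies in a compact set, determined by our constants, on which $Q\succeq2cI$. Choose a smooth compactly supported function $\chi$ that equals $1$ on this set and is supported where $Q\succeq cI$.

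Let $f$ be an entry of $\chi e^{-\tau Q}$. By Duhamel's formula, its derivatives of order at most five are bounded by $K(1+\tau)^5e^{-c\tau}$. Therefore

$$f(\theta,\theta')=\int_{\mathbb R^4}\hat f(\omega,\omega')\,e^{\mathrm i\omega\cdot\theta}e^{\mathrm i\omega'\cdot\theta'}\,d\omega\,d\omega',\qquad\int|\hat f|\le K(1+\tau)^5e^{-c\tau}.$$

For any $Z$, the matrix $(f(\theta_i,\theta_j)z_{ij})$ equals $\int\hat f\,D_\omega ZD_{\omega'}$, where $D_\omega=\operatorname{diag}(e^{\mathrm i\omega\cdot\theta_i})$ is unitary. Its norm is thus at most $\|Z\|\int|\hat f|$.

The off-diagonal part of $e^{-\tau\mathcal Q}U$ is a sum of two such matrices, with $Z=U^\circ$ and $Z=(U^\circ)^T$. The diagonal part has norm at most $e^{-\gamma_0\tau}\|U\|$. Decreasing $c$ absorbs the factor $(1+\tau)^5$. ∎

# 4 Fluctuations of the estimating function

The random part of a step in (2.2) has rank one and size about $\eta m$. Adding variances over $1/\eta$ steps gives $m\sqrt\eta$, which is small only if $\eta\ll m^{-2}$. Exponential inequalities for matrix martingales (Tropp, 2011) do better, but they lose a logarithm and need truncation of the increments. This section gives a bound without that loss.

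Fix an integer $N\ge m$ and put $\ell=N^{1-2\beta}$. Call a random vector $a$ *regular* if $E[aa^T]\preceq KI$ and, for every deterministic matrix $G$,

$$P\big(|Ga|^2>K(\|G\|_F^2+\ell\|G\|^2)\big)\le KN^{-1-\beta}.\tag{4.1}$$

Up to a change of $K$, regularity is preserved by linear maps of bounded norm and by adding or stacking two vectors, which may be dependent. Write $\mu(C)=E\varphi(Cs)$.

**Lemma 3.** If $\|C\|\le2$, then $|\mu(C)|^2\le Kh$, and both $s$ and $a=\varphi(Cs)-\mu(C)$ are regular.

**Proof.** *The mean.* For $i\in J$ we have $|\mu_i|\le K$. For $i\notin J$, setting the sources in $J$ to zero makes $y_i$ symmetric, and then $\varphi_i(y_i)$ has mean zero. By (2.3) and (I1), this operation changes the mean by at most $K(\sum_{l\in J}c_{il}^2)^{1/2}$. Summing the squares gives $|\mu|^2\le Kh$.

The rest of the proof uses only independence, centering and (2.3). The assertion about $s$ is therefore the special case $C=I$, $\varphi_i(x)=x$.

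*The covariance.* For $|u|\le1$ put

$$g_l=\sum_iu_ic_{il}\varphi_i'(y_i),\qquad v_l=\sum_i|u_i|c_{il}^2.$$

From $\|C\|\le2$ and (I2),

$$|g|^2\le4\sum_iu_i^2\varphi_i'(y_i)^2,\qquad |v|\le4.\tag{4.2}$$

Let $f=u^T\varphi(y)$, and let $f^l,g_l^l$ be the values of $f,g_l$ at $s_l=0$. Since $2(p+1)\le q$, Minkowski's inequality with (I3) and (2.3) gives

$$\|f-f^l-s_lg_l^l\|_2\le Kv_l,\qquad\|g_l^l-g_l\|_2\le Kv_l.$$

The variables $s_l$ and $g_l^l$ are independent. By the Efron–Stein inequality,

$$\operatorname{Var}f\le\sum_lE(f-f^l)^2\le K\big(E|g|^2+|v|^2\big)\le K.$$

*The tail, bounded part.* Let $\Lambda=N^\beta$. Let $\bar s_l$ be the centered version of $s_l1\{|s_l|\le\Lambda\}$, and let $\hat s=s-\bar s$. Both vectors have independent centered components with bounded $q$th moments. Moreover $|\bar s_l|\le2\Lambda$, and $\|\hat s_l\|_{2p}\le K/\Lambda$ because $q>4p$.

Put $\bar y=C\bar s$ and $\bar a=\varphi(\bar y)-E\varphi(\bar y)$. We may assume $\|G\|=1$. For $Z=|G\bar a|$, the covariance bound applied to $\bar s$ gives $EZ\le K\|G\|_F$.

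Given $\bar s$, choose a unit vector $w$ with $Z=w^TG\bar a$, and put $u=G^Tw$. Replacing $\bar s_l$ by an independent copy decreases $Z$ by at most the decrease of $u^T\varphi(\bar y)$. Let $Y=\Lambda+\max_i|\bar y_i|$, and evaluate $g$ at $\bar y$. Then (I3) gives

$$Z-Z^{(l)}\le4\Lambda|g_l|+K\Lambda^2Y^{p-1}v_l.$$

By (4.2), the quantity $V$ of (I4) satisfies $\sqrt V\le KY^{p+1}$. By (I1),

$$EY^{24(p+1)}\le KN\Lambda^{24(p+1)}\le KN^4.$$

So (I4) with $r=24$ yields

$$P\big(Z>K\|G\|_F+N^{1/4}\big)\le KN^{-2}.\tag{4.3}$$

*The tail, remaining part.* Put $z=C\hat s$. Hölder's inequality gives

$$|\varphi(y)-\varphi(\bar y)|\le K|z|_{2p}\big(N^{1/(2p)}+|\bar y|_{2p}+|z|_{2p}\big)^{p-1}.\tag{4.4}$$

By (I1), $E|\bar y|_{2p}^{2p}\le KN$ and $E|z|_{2p}^{2p}\le KN\Lambda^{-2p}$. So the expectation of (4.4) is at most $KN^{1/2-\beta}$.

Let $\xi$ be $\bar s$ or $\hat s$. The function $|C\xi|_{2p}$ is convex and $2$-Lipschitz. The subgradient inequality shows that its $V$ is at most $K(1+\max_l\xi_l^2)$, so $EV^{q/2}\le KN$. By (I4) and the choice of $\beta$,

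$$P\big(|C\xi|_{2p}>E|C\xi|_{2p}+N^{1/(2p)-\beta}\big)\le KN^{1-q/(2p)+\beta q}\le KN^{-1-\beta}.$$

Outside these two events, $|\bar y|_{2p}\le KN^{1/(2p)}$ and $|z|_{2p}\le KN^{1/(2p)-\beta}$. Then (4.4) and its expectation give $|a-\bar a|\le KN^{1/2-\beta}$. Together with (4.3), this proves (4.1). ∎

The next lemma adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013) to our martingales. The use of a high power of the resolvent together with (I5) comes from Allen-Zhu et al. (2015) and Lee and Sun (2015).

**Lemma 4.** Let $a_t,b_t\in\mathbb R^m$, $0\le t<N$, be adapted vectors that are regular conditionally on the past. Suppose $E_t(v^Tb_t)^4\le K|v|^4$ for all $v$. Put $n=2m+N^{1-\beta/2}$. Then, with probability at least $1-KN^{-\beta}$,

$$\max_{T\le N}\Big\|\sum_{t<T}\big(a_tb_t^T-E_t[a_tb_t^T]\big)\Big\|\le K\sqrt{Nn}.$$

**Proof.** We may assume that $N$ is large. Stack $a_t$ and $b_t$ into $w_t\in\mathbb R^{2m}$. After scaling by a constant, $E_t[w_tw_t^T]\preceq I$. Also, for each $H\succeq0$ determined by the past, the inequality

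$$w_t^THw_t\le\operatorname{tr}H+\ell\|H\|\tag{4.5}$$

fails with conditional probability at most $KN^{-1-\beta}$.

Let $\nu=\lceil4/\beta\rceil$. Choose $K_0$ such that $(1+x)^{-\nu}\le1-\nu x+K_0x^2$ for $|x|\le1/2$. Put

$$\varepsilon=c_0/\sqrt{Nn},\qquad\rho=3\varepsilon n,\qquad\delta=6K_0\rho\varepsilon.$$

Since $n\le3N$, a small constant $c_0$ ensures $\rho\le1/4$, $3K_0\rho\le1$ and $N\delta\le1$.

*The barriers.* Define $X_0^\pm=I$ and

$$X_{t+1}^\pm=X_t^\pm+\delta I\pm\varepsilon\big(\tilde w_t\tilde w_t^T-E_t[\tilde w_t\tilde w_t^T]\big).$$

Here $\tilde w_t=w_t1_{\mathcal G_t}$, and $\mathcal G_t$ is the event that (4.5) holds for the four matrices $(X_t^\pm)^{-1}$ and $(X_t^\pm)^{-\nu-1}$. We stop when one of the potentials $\Phi_t^\pm=\operatorname{tr}(X_t^\pm)^{-\nu}$ exceeds $2n$. The next calculation shows inductively that $X_t^\pm\succ0$ up to and including that time.

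*One step.* Fix a sign and a time before stopping. Put $R=X_t^{-1}$ and $\Psi=\operatorname{tr}R^{\nu+1}$. Since $\operatorname{tr}R^\nu\le2n$ and the dimension is at most $n$,

$$\|R\|\le(2n)^{1/\nu},\qquad\operatorname{tr}R\le2n,\qquad\Psi\le(2n)^{1+1/\nu}.$$

For large $N$ we also have $\ell\|R\|\le n$. By (4.5) and $\delta\le2\varepsilon$, the three matrices

$$Y_0=\delta R,\qquad Y_1=\varepsilon R^{1/2}\tilde w_t\tilde w_t^TR^{1/2},\qquad Y_2=E_tY_1$$

lie between $0$ and $\rho I$. So $Y=Y_0\pm(Y_1-Y_2)$ satisfies

$$\|Y\|\le\tfrac12,\qquad Y^2\preceq3\rho(Y_0+Y_1+Y_2).$$

In particular $X_{t+1}=R^{-1/2}(I+Y)R^{-1/2}\succ0$.

Put $\zeta_t=\varepsilon\tilde w_t^TR^{\nu+1}\tilde w_t$ and $\bar\zeta_t=E_t\zeta_t\le\varepsilon\Psi$. By (I5), $\Phi_{t+1}\le\operatorname{tr}[R^\nu(I+Y)^{-\nu}]$. Hence

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le-\nu\delta\Psi\mp\nu(\zeta_t-\bar\zeta_t)+3K_0\rho\,(\delta\Psi+\zeta_t+\bar\zeta_t)\\&\le(3K_0\rho\mp\nu)(\zeta_t-\bar\zeta_t).\end{aligned}\tag{4.6}$$

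The second line uses $6K_0\rho\bar\zeta_t\le\delta\Psi$, $3K_0\rho\le1$ and $\nu\ge2$.

*Stopping is unlikely.* The last expression in (4.6) is a martingale difference. By (4.5), $0\le\zeta_t\le2\varepsilon\ell\Psi$, so

$$E_t\zeta_t^2\le2\varepsilon^2\ell\Psi^2\le K\varepsilon^2\ell\,n^{2+2/\nu}.$$

Since $\Phi_0\le n$, stopping requires one of the two martingales to exceed $n$. By Doob's inequality, this happens by time $N$ with probability at most

$$KN\varepsilon^2\ell\,n^{2/\nu}\le K\ell\,n^{2/\nu-1}\le KN^{-\beta}.$$

Thus, with probability at least $1-KN^{-\beta}$, there is no stopping and every $\mathcal G_t$ occurs. Positivity of both $X_T^\pm$ then gives

$$\Big\|\sum_{t<T}\big(w_tw_t^T-E_t[\tilde w_t\tilde w_t^T]\big)\Big\|\le\frac{1+T\delta}{\varepsilon}\le\frac2\varepsilon.$$

We take the off-diagonal block, and it remains to remove the truncation from its conditional mean. For unit vectors $u,v$, Hölder's inequality with exponents $2,4,4$ gives $E_t|(u^Ta_t)(v^Tb_t)1_{\mathcal G_t^c}|\le KN^{-1/4}$. The total correction is at most $KN^{3/4}\le K\sqrt{Nn}$. ∎

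# 5 Stability of the on-line learning algorithm

Consider a sequence of separation problems satisfying (2.3) with the same $p,q,L$. Each is run with a constant learning rate, and $\eta\to0$ along the sequence. The number of sources, their laws and the activation functions may all vary.

We call the separating solution **uniformly stable** if there are $r_0,\lambda,K_*>0$ such that, for all $\tau,\epsilon>0$,

$$\sup_{\|U_0\|\le r_0}P\Big(\|U_t\|>K_*e^{-\lambda\eta t}\|U_0\|+\epsilon\ \text{ for some }t\le\tau/\eta\Big)\longrightarrow0.\tag{5.1}$$

**Theorem 1.** Assume (2.3) and (2.4). The separating solution of (2.1) is uniformly stable if and only if

$$\liminf\gamma>0\qquad\text{and}\qquad\eta\,m(1+h)\to0.\tag{5.2}$$

Sufficiency does not require (2.4).

For one fixed problem the second condition is automatic, and (5.2) reduces to the three inequalities of Amari et al. (1997). Theorem 1 rests on the following bounds for finite $m$ and $\eta$.

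**Theorem 2.** Assume (2.3), and recall that $\Gamma=m(1+h)$. If $\gamma\ge\gamma_0>0$, there are constants $r_0,\lambda,\tau>0$, depending only on $p,q,L,\gamma_0$, such that (a) and (b) hold whenever $\|U_0\|\le r_0$.

**(a)** If $\eta\Gamma\le c$, then for every $T$, with probability at least $1-K(1+\eta T)\eta^\beta$,

$$\|U_t\|\le K\big(e^{-\lambda\eta t}\|U_0\|+\sqrt{\eta\Gamma}+\eta^{\beta/4}\big)\qquad(0\le t\le T).$$

**(b)** Take an integer $N_0\ge K\Gamma$. For $j=0,1,\dots$ in turn, make $N_j=2^jN_0$ steps with learning rate $\tau/N_j$. With probability at least $1-KN_0^{-\beta}$, for all $t\ge0$,

$$\|U_t\|\le K\Big(\frac{N_0}{N_0+t}\|U_0\|+\sqrt{\frac{\Gamma}{N_0+t}}+(N_0+t)^{-\beta/4}\Big).$$

In particular, $W(t)\to A^{-1}$ on this event.

**(c)** Whatever the value of $\gamma$, if (2.4) holds, $\eta\le1$ and $U_0=0$, then

$$P\Big(\max_{t\le\lceil1/\eta\rceil}\|U_t\|>c\min\{1,\sqrt{\eta\Gamma}\}\Big)\ge c.$$

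By (c), the term $\sqrt{\eta\Gamma}$ in (a) cannot be improved. When $h=0$, part (b) reaches any fixed accuracy for the whole matrix from $O(m)$ samples, each used once.

We first compare the algorithm with its linearization over one block of steps. Put $\epsilon_N=\sqrt{\Gamma/N}+N^{-\beta/4}$.

**Lemma 5.** For each $\tau>0$ there are constants $c_\tau\in(0,1)$ and $K_\tau$, depending only on $p,q,L,\tau$, with the following property. If $N\eta\le\tau$ and $\|U_0\|+\epsilon_N\le c_\tau$, then with probability at least $1-KN^{-\beta}$,

$$\|U_t-e^{-\eta t\mathcal Q}U_0\|\le K_\tau\big(\|U_0\|^2+\epsilon_N\big)\qquad(0\le t\le N).$$

**Proof.** The hypothesis implies $N\ge m$. Put $\mu_t=\mu(C_t)$ and $a_t=\varphi(y(t))-\mu_t$. While $\|U_t\|\le1$, Lemma 1 turns (2.2) into

$$U_{t+1}=U_t-\eta\mathcal QU_t+\eta\,O(\|U_t\|^2)-\eta\big(a_tb_t^T-E_t[a_tb_t^T]\big)-\eta\mu_tb_t^T.\tag{5.3}$$

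From the first time that $\|U_t\|>1$, redefine $a_t,b_t,\mu_t$ to be zero. By Lemma 3 and (I1), Lemma 4 applies. It bounds the partial sums of $a_tb_t^T-E_t[a_tb_t^T]$ by $KN\epsilon_N$.

Next consider $S_T=\sum_{t<T}\mu_tb_t^T$, which vanishes if $h=0$. For $h\ge1$, put $n'=m+N^{1-\beta/2}/h$. Since $h\le m$, we have $n'\ge N^{1/4}$. Now

$$\|S_T\|_F^2=2\sum_{t<T}\mu_t^TS_tb_t+\sum_{t<T}|\mu_t|^2|b_t|^2.$$

The second sum is at most $Kh\sum_{t<N}|s(t)|^2$. By Chebyshev's inequality, it is at most $K_1hNn'$ for a constant $K_1$, except with probability $K/N$.

Stop the first sum when $\|S_t\|_F^2$ exceeds $2K_1hNn'$. It is then a martingale of variance at most $Kh^2N^2n'$. By Doob's inequality, it exceeds $K_1hNn'$ with probability at most $K/n'$. Outside these two events,

$$\max_{T\le N}\|S_T\|\le K\sqrt{hNn'}\le KN\epsilon_N.$$

So, with probability at least $1-KN^{-\beta}$, the accumulated noise in (5.3) never exceeds $K\tau\epsilon_N$. Gronwall's inequality then gives $\|U_t\|\le K_\tau(\|U_0\|+\epsilon_N)$, up to and including the exit time from the unit ball. For small $c_\tau$ there is therefore no exit.

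A second use of Gronwall's inequality gives

$$\|U_t-(1-\eta\mathcal Q)^tU_0\|\le K_\tau(\|U_0\|^2+\epsilon_N).$$

Since $\mathcal Q$ is bounded, replacing $(1-\eta\mathcal Q)^t$ by $e^{-\eta t\mathcal Q}$ costs at most $K_\tau/N\le K_\tau\epsilon_N$. ∎

**Proof of Theorem 2.** *(a) and (b).* By Lemma 2, choose $\tau\ge1$ such that $\|e^{-\tau'\mathcal Q}U\|\le\|U\|/4$ for all $\tau'\ge\tau$.

Consider a block of $N$ steps with $\tau\le N\eta\le2\tau$. Let $e_j$ and $e_{j+1}$ be the values of $\|U\|$ at its two ends. Lemma 5, applied conditionally at the start of the block, gives

$$e_{j+1}\le e_j/4+K_2(e_j^2+\epsilon_N)$$

for a constant $K_2\ge1$, except with probability $KN^{-\beta}$. Inside the block it gives $\|U_t\|\le K(e_j+\epsilon_N)$.

Choose $r_0$ with $K_2r_0\le1/4$ and $2r_0\le c_{2\tau}$. The hypothesis $\eta\Gamma\le c$ in (a), or $N_0\ge K\Gamma$ in (b), makes $\epsilon_N\le r_0/(2K_2)$. So $e_j\le r_0$ implies

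$$e_{j+1}\le e_j/2+K_2\epsilon_N\le r_0,\tag{5.4}$$

and the argument can be iterated.

For (a), take $N=\lceil\tau/\eta\rceil$. Then $e_j\le2^{-j}e_0+2K_2\epsilon_N$ and $\epsilon_N\le\sqrt{\eta\Gamma}+\eta^{\beta/4}$. A union bound over at most $1+\eta T$ blocks proves (a), with $\lambda=(\log2)/(2\tau)$.

For (b), we have $\epsilon_{N_{j+1}}\ge2^{-1/2}\epsilon_{N_j}$, so (5.4) gives $e_j\le2^{-j}e_0+K\epsilon_{N_j}$. In block $j$ we have $N_j\le N_0+t\le2N_j$. The failure probabilities sum to at most $KN_0^{-\beta}$. This proves (b).

*(c).* For a unit vector $u$, the vector $v_t=U_t^Tu$ obeys $v_{t+1}=v_t+\eta\xi_t$. Here $\xi_t$ is the value at step $t$ of

$$\xi(C)=C^Tu-\big(u^T\varphi(Cs)\big)\,C^TCs.$$

We choose $u$ with $|u|_1\le\sqrt{1+h}$ and $E|\xi(I)|^2\ge c\Gamma$.

If $h$ exceeds a large constant, take $u=\mu/|\mu|$, where $\mu=\mu(I)$ is supported on $J$. The $l$th coordinate of $\xi(I)$ has conditional mean

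$$E[\xi(I)_l\mid s_l]=-|\mu|s_l+u_l\big[1-(\varphi_l(s_l)-\mu_l)s_l\big].$$

By (2.4) and (2.5), this has $L^2$ norm at least $c|\mu|-K\ge c\sqrt h$, as required.

Otherwise $h$ is bounded, and we take $u$ to be the first coordinate vector. For $l\ge2$ we have $\xi(I)_l=-\varphi_1(s_1)s_l$, which has $L^2$ norm at least $c$ by (2.5).

Put $r=q/(p+1)>2$. We have $\big\||s|\big\|_q\le K\sqrt m$. For $\|U\|\le1$, (2.6) and Hölder's inequality therefore give

$$\big\||\xi(C)|\big\|_r\le K\sqrt\Gamma,\qquad\big\||\xi(C)-\xi(I)|\big\|_2\le K\|U\|\sqrt\Gamma.$$

Together with Lemma 1, this shows that for $\|U\|\le c$,

$$E|\xi|^2\ge c\Gamma,\qquad E|\xi|^r\le K\Gamma^{r/2},\qquad|E\xi|\le K\|U\|.\tag{5.5}$$

Now put

$$N=\Big\lceil\min\Big\{\frac1\eta,\frac1{\eta^2\Gamma}\Big\}\Big\rceil,\qquad\Theta=N\eta^2\Gamma,\qquad\epsilon=c_1\min\{1,\sqrt{\eta\Gamma}\},$$

where $c_1$ is small. Then $N\eta\le2$ and $\epsilon^2\le c_1^2\Theta$. Let $\vartheta$ be the first time that $\|U_t\|>\epsilon$, and let $\pi=P(\vartheta\le N)$. Summing the increments of $|v_t|^2$ and using (5.5), we obtain

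$$E|v_{\vartheta\wedge N}|^2\ge c(1-\pi)\Theta-K\epsilon^2.$$

On the other hand,

$$|v_{\vartheta\wedge N}|\le\epsilon+\eta\,1\{\vartheta\le N\}\max_{t<\vartheta\wedge N}|\xi_t|.$$

The maximum has $r$th moment at most $KN\Gamma^{r/2}$. By Hölder's inequality,

$$E|v_{\vartheta\wedge N}|^2\le2\epsilon^2+K\pi^{1-2/r}\Theta.$$

Hence $c(1-\pi)\le Kc_1^2+K\pi^{1-2/r}$. For small $c_1$, this bounds $\pi$ below by a positive constant. ∎

**Proof of Theorem 1.** Sufficiency follows from Theorem 2(a). Conversely, assume (5.1). Taking $U_0=0$ and using Theorem 2(c) gives $\eta\Gamma\to0$.

Suppose that $\liminf\gamma\le0$. The eigenvalues of $\mathcal Q$ are real. If all of them were at least $\lambda_0>0$, its block form would give $\gamma\ge\min\{\lambda_0,c\lambda_0,\lambda_0^2\}$. So, along a subsequence, $\mathcal Q$ has an eigenvalue that is at most $o(1)$.

Choose $\tau$ with $K_*e^{-\lambda\tau}\le1/4$. Let $U_0$ be a corresponding eigenvector with fixed norm $\delta<\min\{r_0,c_\tau,1/(4K_\tau)\}$, and put $N=\lfloor\tau/\eta\rfloor$. Then $\epsilon_N\to0$. By Lemma 5, $\|U_N\|\ge(3/4-o(1))\delta$ with probability tending to one. But (5.1) with $\epsilon=\delta/4$ gives $\|U_N\|\le(1/2+o(1))\delta$ with probability tending to one. This is a contradiction. ∎

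# 6 Illustrative examples

In each example all channels have the same source law and the same increasing activation function. Thus $\gamma>0$ means $\sigma^2k>1$.

**Example 1 (standard activation functions).** The function $\tanh y$ satisfies (2.3) with $p=1$. The function $|y|^p\operatorname{sgn}y$, $p\ge2$, satisfies it with exponent $p$. Take a symmetric source with a finite moment of order above $4p$. Then the separating solution is uniformly stable exactly when $\sigma^2k>1$ and $m\eta\to0$.

**Example 2 (skewness).** Let $\varphi(y)=y^3$, and compare two sources.

- The first is uniform on $\{0,\pm(3/2)^{1/4}\}$.
- The second equals $2d$ with probability $1/3$ and $-d$ with probability $2/3$, where $d=6^{-1/4}$.

Both have $Es^4=1$, $\sigma^2=\sqrt{2/3}$, $k=\sqrt6$ and $m_i=3$. Their Hessian operators coincide and are positive definite. The first source has $h=0$. The second has $h=m$ and satisfies (2.4), since $Es^3=2d^3\ne0$.

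Uniform stability is therefore equivalent to $m\eta\to0$ for the first source and to $m^2\eta\to0$ for the second. The extra fluctuation found in Theorem 2(c) lies in the normalized sum of the outputs. We do not claim that each individual output deteriorates.

**Example 3 (the exponent $4p$ cannot be lowered).** Take either function of Example 1, and let $p+1<\alpha<4p$. We need a normalized symmetric source with

$$\sigma^2k>1,\qquad|s|\ge c,\qquad P(|s|>x)\sim c'x^{-\alpha}.$$

For the power function, start from $s=\pm1$, where $\sigma^2k=p$. For tanh, let $|s|$ be a small positive number with probability $3/4$ and close to $4$ otherwise, so that $\sigma^2k$ is close to $3$. In both cases, add a sufficiently small symmetric Pareto component and rescale. All moments below $\alpha$ are finite.

Let $m\to\infty$ and $\eta=1/(m\log m)$, so that (5.2) holds. We show that a single large sample destroys stability. This is the mechanism behind the fourth-moment condition for sample covariance matrices (Bai et al., 1988).

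Choose $\kappa$ with $1/(2p)<\kappa<2/\alpha$. At each step, the event $\max_i|s_i|\ge m^\kappa$ has probability at least $c\min\{1,m^{1-\alpha\kappa}\}\gg1/m$. Condition on a past with $\|U\|\le1/2$ and on moduli $|s_i|$ in this event. Then $|b|\ge|s|/4$. Flipping the sign of $s_i$ shows that $|y_i|\ge|s_i|/2$ with conditional probability at least $1/2$, for each $i$.

- For the power function, $|b|\ge c\sqrt m$, and $|\varphi(y)|\ge cm^{p\kappa}$ with probability at least $1/2$.
- For tanh, $|b|\ge m^\kappa/4$. With probability at least $1/3$, at least $m/4$ outputs have $|y_i|\ge c$, so $|\varphi(y)|\ge c\sqrt m$.

In either case the step has norm at least $c\eta m^{p\kappa+1/2}-2\eta$, which tends to infinity. So, starting from $U_0=0$, the algorithm leaves the ball $\|U\|\le1/2$ within $m$ steps with probability tending to one.

# 7 A modified algorithm that is stable at rate $1/m$

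The factor $1+h$ comes only from the term $\mu_tb_t^T$ in (5.3). The usual symmetrization by an independent copy removes it. At each step take two fresh observations $x,\tilde x$, put $y=Wx$ and $\tilde y=W\tilde x$, and let

$$F=I-[\varphi(y)-\varphi(\tilde y)]\,y^T.$$

Consider the rules

$$W(t+1)=W(t)+\eta\,F\,W(t),\tag{7.1}$$

$$W(t+1)=W(t)+\eta\,(D_kFD_\sigma+F^T)\,W(t).\tag{7.2}$$

The second follows the idea of Amari et al. (1997, Section 7) of stabilizing an equilibrium by a linear transformation of the estimating function. We multiply by the Hessian blocks rather than by their inverses, which keeps the random term of rank at most two. In (7.2) the numbers $k_i$ and $\sigma_i^2$ are taken as known.

**Theorem 3.** Assume (2.3), with no symmetry condition. Parts (a) and (b) of Theorem 2 hold with $m$ in place of $\Gamma$ in each of the following cases:

1. for (7.1), if $\gamma\ge\gamma_0>0$;
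2. for (7.2), if $m_i+1\ge\gamma_0$, $k_i\ge0$ and $|\sigma_i^2\sigma_j^2k_ik_j-1|\ge\gamma_0>0$ for all $i\ne j$.

**Proof.** Since $y$ is centered and independent of $\tilde y$, we have $EF=E[I-\varphi(y)y^T]$. So Lemma 1 applies to $EF$. The vector $a=\varphi(y)-\varphi(\tilde y)$ is the difference of the two regular vectors $\varphi(y)-\mu(C)$ and $\varphi(\tilde y)-\mu(C)$. It is therefore regular.

For (7.1), equation (5.3) holds with this $a$ and without its last term. Lemma 5 then holds with $m$ in place of $\Gamma$, and the proofs of (a) and (b) are unchanged.

For (7.2), put $\mathcal PF=D_kFD_\sigma+F^T$. This operator is bounded in the spectral norm, so the mean step is $\eta[-\mathcal P\mathcal QU+O(\|U\|^2)]$. The operator $\mathcal P\mathcal Q$ multiplies $u_{ii}$ by $(k_i\sigma_i^2+1)(m_i+1)\ge\gamma_0$. On off-diagonal pairs it acts by

$$Q_{ij}^2\succeq\frac{(\det Q_{ij})^2}{\|Q_{ij}\|^2}\,I\succeq cI.$$

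The proof of Lemma 2 therefore applies with $Q^2$ in place of $Q$.

The random part of $(\mathcal PF)C$ is

$$-(D_ka)(C^TD_\sigma Cs)^T-\big[(C^Ta)(Cs)^T\big]^T.$$

Lemma 4 applies to each of the two terms. Hence Lemma 5 holds with $\mathcal P\mathcal Q$ and $m$ in place of $\mathcal Q$ and $\Gamma$, and (a) and (b) follow as before. ∎

# 8 Conclusions

Under (2.3) and (2.4), the on-line natural gradient algorithm is uniformly stable in the spectral norm exactly when the classical inequalities hold with a uniform margin and $\eta\,m(1+h)\to0$. The radius of attraction is independent of the number of sources. From a start within this radius, $O(m)$ samples give any fixed accuracy with high probability for symmetric channels, and the two-sample rule does the same for skewed ones. Random starts, temporally dependent sources and the boundary case $q=4p$ are not covered.
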